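\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Px}[1]{\mathcal{P}_{x,#1}}
\newcommand{\Py}[1]{\mathcal{P}_{y,#1}}
\newcommand{\eop}{\hfill $\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Recovery Guarantee for the 2D-FFAST Sparse Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The 2D-FFAST algorithm of Ong, Pawar and Ramchandran computes a $k$-sparse two-dimensional discrete Fourier transform (2D-DFT) of size $N=N_x\times N_y$ with uniformly random support. Their main theorem states that for $k=O(N^\delta)$, with any $0<\delta<1$, it uses $m=O(k)$ noiseless samples and $O(m\log m)$ operations, and fails with probability $O(1/m)$. The existing proof is a reduction to the one-dimensional case, which rests on density evolution, martingale concentration and graph expansion. We give a self-contained proof that consists of two union bounds. The decoder can only stall on a stopping set. A large minimal stopping set can be traced one point at a time with few choices, and a small one has few distinct coordinate values. These two counts cover all sizes, and one argument serves for every $\delta$.
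\end{abstract}

\section{Introduction}

Signals in medical and astronomical imaging often have few significant Fourier coefficients. One would like to find these at a cost, in samples and in time, that depends on their number $k$ rather than on the size $N$ of the image. The 2D-FFAST (Fast Fourier Aliasing-based Sparse Transform) algorithm of Ong, Pawar and Ramchandran \cite{OPR} achieves this for random supports. It sub-samples the signal in a few different ways, called stages, each of which folds the spectrum into bins. It then repeatedly finds a coefficient that is alone in a bin and subtracts it from all the stages.

The algorithm is much simpler than its analysis. The proof in \cite{OPR} identifies the graph of coefficients and bins with a graph of the 1D-FFAST algorithm, and then invokes the results of Pawar and Ramchandran \cite{PR}. Those results follow the decoder round by round until few coefficients remain, and treat the remainder by a separate argument.

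In this work we prove the main theorem of \cite{OPR} without following the decoder at all. A stalled decoder leaves behind a \emph{stopping set}, a set of frequencies none of which is alone in any bin. We show that the support is unlikely to contain a minimal one.

At a high level, the reason is as follows. Any proper non-empty part of a minimal stopping set has a point that is alone in some bin, and the stopping set must have another point in that bin. The expected number of support points in a bin is a constant below $1$, so this growth is unlikely to last more than $O(\log k)$ steps. A stopping set of size $O(\log k)$, on the other hand, must repeat each of its Chinese-Remainder-Theorem (CRT) coordinates many times, and there are too few such sets for a random support to contain one.

The scope of the result is as follows.
\begin{enumerate}
\item As in \cite{OPR}, the support is uniformly random, the guarantee is asymptotic, and the dimensions must suit the sparsity. Section~\ref{sec:design} gives suitable dimensions for every $\delta$ and explains why some restriction is necessary.
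\item The theorem does not specify the constant in $m=O(k)$, and we do not optimize it. We use at least $\eta k$ bins per stage, for any fixed $\eta>1$, and for general $\delta$ we use more stages than \cite{PR}. Density evolution gives the sharper threshold $\eta\approx0.4073$ for three stages \cite{PR}.
\item The noise-robust algorithm 2D-R-FFAST is the subject of a separate theorem in \cite{OPR}, which we do not treat.
\end{enumerate}

\subsection{Related Work}

The analysis in \cite{PR} has three parts: density evolution on tree-like neighborhoods, concentration by a Doob martingale, and an expansion argument for the last coefficients. It distinguishes a very-sparse regime, $\delta\le1/3$, from a less-sparse regime, in which the bins of a coefficient in different stages are dependent. For the sparse Walsh--Hadamard transform, Li et al.\ \cite{SPRIGHT} follow the same plan, and Scheibler et al.\ \cite{SHV} combine Wormald's differential equation method with expansion. Ghazi et al.\ \cite{Ghazi} analyze peeling along rows and columns directly, for $k=O(\sqrt N)$ and with a constant probability of success. The recent CRT-based construction of Flouro and Chadwick \cite{FC} has a different guarantee: it builds candidates from $O(k\log N)$ samples and falls back on a dense FFT.

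Both of our counts have precedents. The description of peeling failures by stopping sets is due to Di et al.\ \cite{Di}. Lemma~\ref{lem:large} adapts to stopping sets the cluster enumeration of Dumer, Kovalev and Pryadko \cite{DKP}, who grow an irreducible error along its first unsatisfied check. They assume a minimum distance that is at least logarithmic, whereas FFAST has stopping sets of constant size. Counting small sets through repeated coordinates goes back to the treatment of the less-sparse bottleneck event in \cite[Section~VII]{PR}; see also \cite[Appendix~B]{SPRIGHT}. Lemma~\ref{lem:small} extends it to all $\delta$ by the folklore halving argument, which singles out one of any $s$ distinct vectors by at most $\log_2 s$ coordinates. The treatment of arbitrary amplitudes in Appendix~\ref{app:ext} adapts the analysis of the $1$-sparsity test in \cite{Ghazi}.

Our contribution is the observation that these two counts meet at size $O(\log k)$, together with a divisibility condition under which they apply for every $\delta$. The resulting proof has the following features:
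\begin{itemize}
\item it uses no density evolution, concentration inequality or expansion estimate;
\item it needs no independence between stages, and hence no division into regimes;
\item it works directly in two dimensions, whether or not $N_x$ and $N_y$ are co-prime;
\item it quotes only the CRT and the existence of a fast Fourier transform.
\end{itemize}

\section{Signal model and problem formulation}\label{sec:model}

Let $G=\mathbb Z_{N_x}\times\mathbb Z_{N_y}$ be the set of frequencies, and let $N=N_xN_y$. The signal is
\begin{equation}\label{eq:signal}
x[a][b]=\sum_{q=1}^{k}A_q\,e^{2\pi\imath(au_q/N_x+bv_q/N_y)},
\end{equation}
where the frequencies $\xi_q=(u_q,v_q)$ are drawn uniformly from $G$ without replacement. The task is to find the support $K=\{\xi_1,\dots,\xi_k\}$ and the amplitudes $A_q$. With $p=k/N$, every fixed set $S\subseteq G$ of $s\le k$ points satisfies
\begin{equation}\label{eq:contain}
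\Pr(S\subseteq K)=\prod_{i=0}^{s-1}\frac{k-i}{N-i}\le p^{s},
\end{equation}
and the bound $p^s$ is trivial for $s>k$. The main proof uses nothing else about $K$.

The amplitudes are continuously distributed. By this we mean that, given the frequencies, $(A_1,\dots,A_k)$ lies in any fixed proper linear subspace of $\mathbb C^k$ with probability zero. Amplitudes with a joint density qualify, as do independent amplitudes without atoms. Continuity is assumed in \cite[Section~II]{PR}, and \cite{OPR} inherits it through the statement that the ratio-test is almost surely correct. Theorem~\ref{thm:ext} shows how to dispense with it.

As in \cite{OPR}, the size factors as
\begin{equation}\label{eq:factor}
N=\Q_0\Q_1\cdots\Q_{d-1},
\end{equation}
where $d$ is a suitably chosen constant and the $\Q_j$ are pairwise co-prime. The model of \cite{OPR} also has $\Q_j=\Theta(N^{1/d})$ and $k=\Theta(N^\delta)$. Our constructions respect this, although the analysis needs only \eqref{eq:factor} and $k=O(N^\delta)$.

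An \emph{architecture} consists of a constant number of stages. Stage $i$ has $f_i$ bins, where $f_i$ divides $N$. We call the architecture \emph{admissible} if, for a constant $\eta>1$ and an integer $1\le t<d$,
\begin{itemize}
\item[(A1)] $\eta k\le f_i=O(k)$ for every stage $i$;
\item[(A2)] the product of any $t$ of the factors $\Q_j$ divides some $f_i$, and
\begin{equation}\label{eq:t}
2^{t+1}(1-\delta)\ge2+\delta.
\end{equation}
\end{itemize}

Computation is exact, and arithmetic operations, phases and complex exponentials have unit cost. Implied constants may depend on $\delta$, $d$, $\eta$, the number of stages and the constants in the hypotheses. Table~\ref{tab:glossary} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|}
\hline
Notation & Description\\
\hline
$G$, $N$ & Set of all frequencies, and its size\\
$K$, $k$ & Support of the 2D-DFT, and its size\\
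$p$ & Density $k/N$ of the support\\
$m$ & Number of samples read\\
$d$ & Number of co-prime factors of $N$\\
$f_i$ & Number of bins in stage $i$\\
$\eta$, $t$ & Constants in (A1) and (A2)\\
\hline
\end{tabular}
\caption{Notation.}\label{tab:glossary}
\end{table}

\begin{theorem}[Chinese-Remainder-Theorem]
If $n$ is the product of pairwise co-prime positive integers $n_0,\dots,n_{d-1}$, then $a\mapsto(a\bmod n_j)_j$ is a bijection from $\mathbb Z_n$ to $\prod_j\mathbb Z_{n_j}$.
\end{theorem}

Put $\Px{j}=\gcd(\Q_j,N_x)$ and $\Py{j}=\gcd(\Q_j,N_y)$. Each prime factor of $N$ occurs in only one $\Q_j$, so $\Px{j}\Py{j}=\Q_j$, $\prod_j\Px{j}=N_x$ and $\prod_j\Py{j}=N_y$. The $j$th \emph{coordinate} of a frequency $(u,v)$ is the pair
\[
(u\bmod\Px{j},\ v\bmod\Py{j}).
\]
It has $\Q_j$ possible values. By the CRT, a frequency is determined by its $d$ coordinates.

\section{Main Result}\label{sec:result}

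The following is \cite[Theorem~III.1]{OPR}, with the choice of architecture made explicit.

\begin{theorem}\label{thm:main}
Let $0<\delta<1$, let $N$ be large, and let $k=O(N^\delta)$. With any admissible architecture, the 2D-FFAST algorithm satisfies:
\begin{enumerate}
\item {\bf Sample complexity:} It reads $m=O(k)$ samples.
\item {\bf Computational complexity:} It performs $O(m\log m)$ operations.
\item {\bf Probability of success:} It returns the exact 2D-DFT with probability at least $1-O(1/m)$.
\end{enumerate}
Moreover, for every $\delta$, within a constant factor of any large prescribed dimensions there are dimensions $N_x,N_y$, with $\Q_j=\Theta(N^{1/d})$, that have an admissible architecture for every $k=\Theta(N^\delta)$.
\end{theorem}

\begin{proof}
The architectures are constructed in Section~\ref{sec:design}. The three properties are proved in Appendix~\ref{app:main}.
\end{proof}

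We also record two variants, which the main proof does not use. The first covers the very-sparse architectures of \cite{PR}. The second covers amplitudes that are not continuously distributed.

\begin{theorem}\label{thm:ext}
The three properties in Theorem~\ref{thm:main} remain true after either or both of the following changes.
\begin{itemize}
\item[(a)] Condition (A2) is replaced by the condition that three of the $f_i$ are pairwise co-prime.
\item[(b)] The amplitudes $A_1,\dots,A_k$ are arbitrary fixed non-zero numbers, and each stage uses the shifts $\{0,\dots,2c-1\}^2$, where $c=\lceil2/(1-\delta)\rceil$, in place of the three shifts of Section~\ref{sec:arch}.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ext}.
\end{proof}

\section{FFAST architecture for general 2D signals}\label{sec:arch}

This section recalls the algorithm of \cite{OPR}.

\subsection{Bin observations}

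Consider a stage with $f$ bins. Write $f=f_xf_y$ with $f_x\mid N_x$ and $f_y\mid N_y$; for example, take $f_x=\gcd(f,N_x)$. A \emph{bin} of the stage is the set of all frequencies with a given value of $(u\bmod f_x,\ v\bmod f_y)$. The bins partition $G$ into $f$ sets of size $N/f$.

If $\Q_j$ divides $f$, then $N_x/f_x$ and $N_y/f_y$ are co-prime to $\Q_j$. Hence $\Px{j}\mid f_x$ and $\Py{j}\mid f_y$. In other words,
\begin{equation}\label{eq:constant}
\Q_j\mid f\quad\Longrightarrow\quad\text{coordinate $j$ is constant on each bin of the stage.}
\end{equation}

For each of the shifts $\sigma\in\{(0,0),(1,0),(0,1)\}$, the stage reads the $f_x\times f_y$ array
\[
x\Big[a\frac{N_x}{f_x}+\sigma_1\Big]\Big[b\frac{N_y}{f_y}+\sigma_2\Big]
=\sum_{q=1}^kA_q\,w_\sigma(\xi_q)\,e^{2\pi\imath(au_q/f_x+bv_q/f_y)},
\]
where $w_\sigma(u,v)=e^{2\pi\imath(\sigma_1u/N_x+\sigma_2v/N_y)}$. Let $\vec w(\xi)$ be the vector of the $w_\sigma(\xi)$. The normalized 2D-DFTs of these arrays give, for every bin $\beta$, the \emph{observation}
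\begin{equation}\label{eq:obs}
\vec y_\beta=\sum_{q:\ \xi_q\in\beta}A_q\,\vec w(\xi_q).
\end{equation}
The first entry of $\vec w(\xi)$ is $1$, and the phases of the other two determine $\xi$.

\subsection{Peeling-decoder}

A bin $\beta$ passes the \emph{ratio-test} if $\vec y_\beta=A\,\vec w(\zeta)$ for some $A\ne0$ and $\zeta\in\beta$. The test takes constant time: read $A$ from the first entry, read $\zeta$ from the phases of the ratios of the other entries to it, and check the result.\footnote{In \cite{OPR} one checks only that the phases correspond to integers. For amplitudes with a density on $\mathbb C^k$ this is almost surely the same test. Indeed, if two or more coefficients contribute to a bin, then its first entry and one of the others are linearly independent forms in the amplitudes, so their ratio has a density.}

Whenever a bin passes, the decoder outputs the coefficient $A$ at the frequency $\zeta$. It then subtracts $A\,\vec w(\zeta)$ from the observation of the bin containing $\zeta$ in each stage. It halts when no bin passes, or after $k$ outputs. A bin is called a \emph{zero-ton}, a \emph{single-ton} or a \emph{multi-ton} if it contains no, one or several of the coefficients not yet recovered.

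\section{Choice of the sub-sampling parameters}\label{sec:design}

We use one stage for each $t$-element set $I\subseteq\{0,\dots,d-1\}$. Its number of bins $f_I$ is a multiple of $\Q_I=\prod_{j\in I}\Q_j$, which gives the divisibility required in (A2).

\subsection{Every sparsity index}

Given $\delta$, choose $t$ satisfying \eqref{eq:t} and an integer $d>t/\delta$. Let $\rho_0<\dots<\rho_{d-1}$ be the first $d$ primes. Given target dimensions $n_x,n_y$, let $\Px{j}$ and $\Py{j}$ be the least powers of $\rho_j$ that are at least $n_x^{1/d}$ and $n_y^{1/d}$, respectively. Then $N_x=\prod_j\Px{j}$ and $N_y=\prod_j\Py{j}$ are within a constant factor of the targets, and $\Q_j=\Px{j}\Py{j}=\Theta(N^{1/d})$.

If $k=\Theta(N^\delta)$ and $N$ is large, then $\Q_I<\eta k<N$. Multiply $\Q_I$ by the prime factors of $N/\Q_I$, one at a time and with multiplicity, and let $f_I$ be the first product that reaches $\eta k$. Then $\eta k\le f_I<\rho_{d-1}\eta k$, so the architecture is admissible. The same construction applies to any $N$ in the model, with this $d$, whose prime factors are bounded.

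\subsection{Arbitrary co-prime factors}

If $\delta=t/d$ with $d\ge3$, any pairwise co-prime factors $\Q_j=\Theta(N^{1/d})$ can be used, with $f_I=\Q_I$. Condition \eqref{eq:t} now reads $(2^{t+1}-2)(d-t)\ge3t$. It holds for $t=1$ because $d\ge3$, and for $t\ge2$ because $2^{t+1}-2\ge3t$. The architecture is therefore admissible for every $k=\Theta(N^\delta)$ with $\eta k\le\min_I\Q_I$. The case $d=3$, $t=2$ is the three-stage architecture in \cite[Appendix~A]{OPR}.

When $\delta d$ is not an integer, the factors cannot be arbitrary, whatever the method of proof. If they are primes of order $N^{1/d}$, every divisor of $N$ that is $O(N^\delta)$ is in fact $o(N^\delta)$. A constant number of stages using $O(k)$ samples then has $o(k)$ bins in total, and each bin yields at most one coefficient.

\section{Conclusion}

The noiseless 2D-FFAST guarantee follows from two properties of the sub-sampling pattern. Having more bins than coefficients in each stage excludes large minimal stopping sets. Keeping every $t$ CRT coordinates together in some stage excludes small ones. Density evolution sharpens the constant in the sample complexity, but the theorem does not require it.

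\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Sample and computational complexity}

We have $\max_if_i\le m\le3\sum_if_i$, so $m=\Theta(k)$ by (A1). A DFT of any length $n$ can be computed in $O(n\log n)$ operations \cite{Bluestein}. Applied to rows and columns, this gives all the observations in $O(m\log m)$ operations. The decoder keeps a queue of bins to be tested, initially all of them, and appends a bin whenever its observation changes. Each of its at most $k$ outputs changes one bin per stage, so decoding takes $O(m)$ operations.

It remains to show that the probability of failure is $O(1/k)$. For this we may assume that $k$ is large.

\subsection{Reduction to stopping sets}

As long as all outputs have been correct, \eqref{eq:obs} holds with the sum restricted to the coefficients not yet recovered. A zero-ton then fails the ratio-test, and a single-ton passes it with the correct output. A multi-ton, whose coefficients are indexed by a set $T$, passes only if
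\begin{equation}\label{eq:false}
\sum_{q\in T}A_q\big(\vec w(\xi_q)-\vec w(\zeta)\big)=0
\end{equation}
for some $\zeta$ in the bin. Since $|T|\ge2$ and $\vec w$ is injective, \eqref{eq:false} confines the amplitudes to a proper subspace. There are finitely many pairs $(T,\zeta)$, so almost surely no multi-ton ever passes.

A non-empty set $S\subseteq G$ is a \emph{stopping set} if no bin of any stage contains exactly one point of $S$. It is \emph{minimal} if no proper subset is a stopping set. If the decoder makes only correct outputs and halts early, the frequencies it has not recovered form a stopping set. It therefore suffices to show that $K$ contains a minimal stopping set with probability $O(1/k)$.

\subsection{Large stopping sets}

\begin{lemma}\label{lem:large}
Assume (A1). For every integer $L\ge1$, the probability that $K$ contains a minimal stopping set with more than $L$ points is at most $k\eta^{-L}$.
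\end{lemma}

\begin{proof}
For every non-empty $U\subseteq G$ that is not a stopping set, fix in advance a bin $\beta(U)$ that contains exactly one point of $U$. Call a sequence $\zeta_0,\dots,\zeta_L$ of distinct frequencies a \emph{chain} if, for $1\le\ell\le L$, the set $U_\ell=\{\zeta_0,\dots,\zeta_{\ell-1}\}$ is not a stopping set and $\zeta_\ell\in\beta(U_\ell)$. Every bin has at most $N/(\eta k)=1/(\eta p)$ points, so there are at most $N(\eta p)^{-L}$ chains.

A minimal stopping set $S$ with more than $L$ points contains a chain. Indeed, start from any $\zeta_0\in S$. For $\ell\le L$, the set $U_\ell$ is a proper subset of $S$, so it is not a stopping set. The bin $\beta(U_\ell)$ contains exactly one point of $U_\ell$ and hence at least two points of $S$. We can therefore choose $\zeta_\ell$ in this bin from $S\setminus U_\ell$.

By \eqref{eq:contain}, $K$ contains a chain with probability at most $N(\eta p)^{-L}p^{L+1}=k\eta^{-L}$.
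\end{proof}

\subsection{Small stopping sets}

\begin{lemma}\label{lem:small}
Assume (A2). If $S$ is a stopping set with $s$ points, then $s\ge2^{t+1}$, and each coordinate takes at most $s/2^t$ values on $S$.
\end{lemma}

\begin{proof}
For a set $I$ of coordinates, partition $S$ into non-empty \emph{$I$-classes} according to the values of those coordinates. Suppose $|I|\le t$. By (A2) and \eqref{eq:constant}, the coordinates in $I$ are constant on the bins of some stage. Every point of $S$ shares its bin in that stage with another point of $S$, so every $I$-class contains two distinct points. These differ in some coordinate $j\notin I$, so the class contains two disjoint $(I\cup\{j\})$-classes.

By downward induction from $|I|=t+1$, every $I$-class has at least $2^{t+1-|I|}$ points. The cases $|I|=0$ and $|I|=1$ give the two claims.
\end{proof}

To specify a stopping set of size $s$, first list $\lfloor s/2^t\rfloor$ values for each coordinate, with repetitions allowed. There are at most $\prod_j\Q_j^{s/2^t}=N^{s/2^t}$ ways to do this. Then choose each of the $s$ points from the lists, in at most $s^d$ ways. By \eqref{eq:contain},
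\begin{equation}\label{eq:small}
\Pr(K\text{ contains a stopping set of size }s)\le(s^d\theta)^s,\qquad\text{where }\theta=pN^{1/2^t}.
\end{equation}

\subsection{Probability of success}

Put $s_0=2^{t+1}$ and $L=\lceil2\log_\eta k\rceil$. By \eqref{eq:t},
\[
\theta^{s_0}=N^2p^{s_0}=O\big(N^{2-(1-\delta)s_0}\big)=O(N^{-\delta})=O(1/k).
\]
In particular, $L^d\theta\le1/2$ for large $k$. Apply Lemma~\ref{lem:large} to the sizes above $L$, and \eqref{eq:small} to the sizes from $s_0$ to $L$. The probability that $K$ contains a minimal stopping set is at most
\begin{equation}\label{eq:sum}
k\eta^{-L}+\sum_{s=s_0}^{L}(s^d\theta)^s
\ \le\ \frac1k+\theta^{s_0}\sum_{s\ge s_0}s^{ds_0}\,2^{s_0-s}
\ =\ O(1/k),
\end{equation}
because the last series converges to a constant. \eop

\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

The complexity bounds and Lemma~\ref{lem:large} hold as before. Change (a) affects only the count of small stopping sets, and change (b) affects only the correctness of the ratio-test.

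\subsection{Co-prime stages}

Let $f_0,f_1,f_2$ be pairwise co-prime, and put $M=f_0f_1f_2\ge k^3$. By the CRT in each dimension, three bins, one from each of these stages, have exactly $N/M$ common points. A stopping set has size $s\ge2$ and meets at most $s/2$ bins in each stage. Listing these bins and then choosing the points shows that there are at most $M^{s/2}(s^3N/M)^s$ stopping sets of size $s$. By \eqref{eq:contain}, $K$ contains one with probability at most
\[
\big(s^3k/\sqrt M\big)^s\le\big(s^3k^{-1/2}\big)^s.
\]
Now \eqref{eq:sum} applies with $3$, $k^{-1/2}$ and $2$ in place of $d$, $\theta$ and $s_0$.

\subsection{Arbitrary amplitudes}

Three shifts can mislead the ratio-test. For example, the amplitudes $1,1,-1$ at $(u,v)$, $(u',v')$, $(u,v')$ give the same observation as the amplitude $1$ at $(u',v)$. We show that with the shifts $\{0,\dots,2c-1\}^2$, the probability that any multi-ton passes is $O(1/N)$.

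The entries of $\vec w(u,v)$ are now the monomials of degree less than $2c$ in each of $z_1=e^{2\pi\imath u/N_x}$ and $z_2=e^{2\pi\imath v/N_y}$. Take at most $2c$ distinct frequencies and single out one of them. Some product of at most $2c-1$ factors of the form $z_1-\alpha$ or $z_2-\alpha$ vanishes at all the others but not at that one. Hence the vectors $\vec w$ of any $2c$ or fewer distinct frequencies are linearly independent.

Fix a stage with $f$ bins, each of size $h=N/f$, and fix a set $T$ of $\ell\ge2$ indices. We count the placements of distinct frequencies $(\xi_q)_{q\in T}$ in one bin for which \eqref{eq:false} holds with some $\zeta$ in that bin. If $\ell<2c$, linear independence shows that there are none.

Otherwise, choose $\zeta$ and the first $\ell-c$ frequencies, in at most $Nh^{\ell-c}$ ways. Then \eqref{eq:false} prescribes the sum of $A_q\vec w(\xi_q)$ over the last $c$ indices. Any two solutions involve at most $2c$ frequencies in total, so by linear independence they use the same set of $c$ frequencies. Thus there are at most $c!$ solutions.

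Each placement has probability $1/\big(N(N-1)\cdots(N-\ell+1)\big)$. Summing over $T$, and using $ph=k/f<1$, the probability that such a placement occurs in this stage is at most
\[
\sum_{\ell=2c}^{k}\binom k\ell\frac{c!\,Nh^{\ell-c}}{N(N-1)\cdots(N-\ell+1)}
\ \le\ c!\,Nh^{-c}\sum_{\ell\ge0}\frac{(ph)^\ell}{\ell!}
\ \le\ e\,c!\,Nh^{-c}.
\]
This is $O(1/N)$, since $h=\Omega(N^{1-\delta})$ and $c(1-\delta)\ge2$. A union bound over the constant number of stages completes the proof. \eop

\begin{thebibliography}{9}

\bibitem{OPR}
F.~Ong, S.~Pawar, and K.~Ramchandran, ``Fast and efficient sparse 2D discrete Fourier transform using sparse-graph codes,'' arXiv:1509.05849, 2015.

\bibitem{PR}
S.~Pawar and K.~Ramchandran, ``Computing a $k$-sparse $n$-length discrete Fourier transform using at most $4k$ samples and $O(k\log k)$ complexity,'' arXiv:1305.0870, 2013.

\bibitem{SPRIGHT}
X.~Li, J.~K. Bradley, S.~Pawar, and K.~Ramchandran, ``SPRIGHT: A fast and robust framework for sparse Walsh--Hadamard transform,'' arXiv:1508.06336, 2015.

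\bibitem{SHV}
R.~Scheibler, S.~Haghighatshoar, and M.~Vetterli, ``A fast Hadamard transform for signals with sub-linear sparsity in the transform domain,'' arXiv:1310.1803, 2013.

\bibitem{Ghazi}
B.~Ghazi, H.~Hassanieh, P.~Indyk, D.~Katabi, E.~Price, and L.~Shi, ``Sample-optimal average-case sparse Fourier transform in two dimensions,'' arXiv:1303.1209, 2013.

\bibitem{FC}
A.~R. Flouro and S.~P. Chadwick, ``Certificate-governed CRT sparse FFT: Verified global-label candidate construction under explicit decoding models,'' arXiv:2609.34086, 2026.

\bibitem{Di}
C.~Di, D.~Proietti, I.~E. Telatar, T.~J. Richardson, and R.~L. Urbanke, ``Finite-length analysis of low-density parity-check codes on the binary erasure channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, pp.~1570--1579, 2002.

\bibitem{DKP}
I.~Dumer, A.~A. Kovalev, and L.~P. Pryadko, ``Thresholds for correcting errors, erasures, and faulty syndrome measurements in degenerate quantum codes,'' arXiv:1412.6172, 2014.

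\bibitem{Bluestein}
L.~I. Bluestein, ``A linear filtering approach to the computation of discrete Fourier transform,'' \emph{IEEE Trans. Audio Electroacoust.}, vol.~18, no.~4, pp.~451--455, 1970.

\end{thebibliography}

\end{document}
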